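# Spectrum Uncertainty when Users Can Store Energy: A Dickman Law for Uniform Sensing Yields

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model of Duan, Huang and Shou, a cognitive operator senses spectrum with a random yield, leases more if needed, and sells bandwidth at a fluctuating price. A user that could store transmit energy would wait for a cheap slot. We ask what this does to the operator. Our users are price takers and can store $\beta$ slots' worth of energy. Yields are i.i.d., sensing is cheaper than leasing per unit of expected yield, and the operator announces a contingent plan and resolves the users' ties.

At high SNR, waiting never hurts the operator: it earns as much as if it controlled the batteries. For both the high-SNR rate and the Shannon rate, we then study the long-run profit lost to uncertainty. The loss is zero exactly when $1+\beta$ is at least the ratio of the largest yield to the smallest. For uniform yields it is asymptotic to an explicit constant times $\rho(\beta)/\ln^2\beta$, where $\rho$ is Dickman's function, so it decays as $\beta^{-(1+o(1))\beta}$. A constant retail price attains this order. An operator that senses the same amount in every slot loses at least order $\beta^{-2}$.

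**Index Terms:** Cognitive radio, spectrum sensing, spectrum pricing, energy storage, Stackelberg game, Dickman function.

## 1 Introduction

A cognitive virtual operator has two sources of bandwidth. Sensing is cheap, but only a random fraction of the sensed band turns out to be idle. Leasing is reliable but costs more. Duan, Huang and Shou [1] found the operator's optimal sensing, leasing and pricing decisions for a single time slot.

Two features of their equilibrium suggest a question. The price falls in slots with a good sensing result [1, Observation 3]. A user's payoff is *linear* in its transmit power [1, Observation 5]. If the power limit is really an energy budget, a user therefore has no reason to transmit evenly, and will move as much energy as it can into the cheap slots. Does such waiting hurt the operator, and how much of the cost of spectrum uncertainty remains?

We let each user store $\beta$ slots' worth of energy. Under the assumptions of Section 2, which include price-taking users, i.i.d. yields and ties resolved by the operator, the results are as follows.

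- *Waiting does not hurt at high SNR.* For every yield law, prices can induce the energy schedule that the operator likes best. In the optimal plan we construct, the expected profit and each user's expected payoff are nondecreasing in $\beta$ (Theorem 1).

- *An exact storage threshold.* For every yield law and both rate functions, uncertainty costs nothing in the long run if and only if $1+\beta$ is at least the ratio of the largest yield to the smallest (Theorem 2).

- *The cost when yields can approach zero.* Under regularity conditions at the two ends of the yield law, the cost is within constant factors of the expected excess over $\beta$ of an explicit random series. A constant price attains this order. If the law is also regularly varying at zero with positive index, we find the exact asymptotic constant (Theorem 3). The uniform yield of [1] gives Dickman's function (Corollary 1).

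- *Sensing must adapt.* With the same sensing amount in every slot, the cost is at least of order $(1+\beta)^{-2}$ (Theorem 4).

The main difficulty is the converse in Theorem 3. A small change of SNR has only a second-order cost, and the operator has many slots in which to use such changes to keep the batteries from filling. We show that this freedom does not improve even the leading constant.

Section 2 gives the model, and Section 3 reduces the game to a control problem. Section 4 determines the cost of uncertainty, Section 5 treats fixed sensing, and Section 6 concludes. The longer proofs are in the appendices.

### 1.1 Related Work

The model of [1] has been extended to behavioral risk preferences [2] and to a dynamic network with a data queue [3]. The second work is the closer one. It uses Lyapunov optimization to trade profit against delay, and it does not consider energy storage by users.

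The value of a buffer is well studied for centrally controlled wireless systems. Huang and Neely [4] obtain a utility gap of order $1/\beta$ with batteries of size $\beta$. Srivastava and Koksal [5] obtain order $\ln^2\beta/\beta^2$ for a single node. Berry and Gallager [6] prove an inverse-square converse for the tradeoff between power and delay. Neely [7] extends it to many users and shows that piecewise linear costs allow exponentially small gaps.

Those models differ from ours, but Theorem 4 shows that the inverse-square barrier is present here too when sensing is fixed. With uniform yields, adaptive sensing replaces it by decay faster than any exponential, and we determine the optimal gap up to a factor $1+o(1)$. We know of no earlier result of this kind for the model.

Several ingredients are classical. Coase [8] explained how buyers' waiting can erode monopoly profit. Competitive storage solves a surplus maximization problem [9], and Lemma 1 uses this principle. Exponential demand gives a constant monopoly markup [10], which underlies Theorem 1. Our sensing rule is analogous to the linear inflation rules of random-yield inventory theory [11]. The random series it generates is a *perpetuity*, whose tails were studied in [12] and whose uniform case is the Dickman distribution [13].

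## 2 Network Model

### 2.1 Sensing, Leasing and Energy Storage

There are $T$ slots. In slot $t$ the operator senses bandwidth $B_{s,t}$ at unit cost $C_s>0$ and obtains $B_{s,t}\alpha_t$. It then leases $B_{l,t}$ at unit cost $C_l$ and posts a price $\pi_t>0$.

User $i$ receives an energy budget $g_i$ in each slot. As in [1], the channel gain and noise density are absorbed into $g_i$. The user spends $q_{i,t}\ge0$ and carries forward

$$z_{i,t}=z_{i,t-1}+g_i-q_{i,t}\in[0,\beta g_i],\qquad z_{i,0}=0 .$$

There is no separate peak-power limit. The case $\beta=0$ is the model of [1].

A user with energy $q$ and bandwidth $w$ obtains rate $qf(w/q)$ and pays $\pi_tw$. We treat both rate functions of [1]:

$$f(y)=y\ln(1/y)\quad\text{(high SNR)},\qquad f(y)=y\ln(1+1/y)\quad\text{(Shannon)}.$$

Here $y=w/q$ is the inverse of the SNR.

### 2.2 Notations and Assumptions

All quantities scale with $\sum_i g_i$, so we set $\sum_i g_i=1$.

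| Symbol | Meaning |
|---|---|
| $F,\ \mu$ | Distribution function and mean of the yield $\alpha$ |
| $\underline\alpha$ | Smallest point of the support of $\alpha$ |
| $c=C_s/\mu$ | Sensing cost per unit of expected yield |
| $q_t,\ z_t$ | Total energy spent and total energy carried forward |
| $x_t=1+z_{t-1}$ | Total energy available in slot $t$ |

The yields $\alpha_t\in[0,1]$ are i.i.d., nonconstant and publicly observed. By rescaling the unit of sensed bandwidth, we take the largest point of their support to be $1$. We assume $c<C_l$, since otherwise sensing has no cost advantage.

### 2.3 A Multi-Slot Stackelberg Game

The operator announces a *plan* with finite expected cost. The sensing amount $B_{s,t}$ is a function of $\alpha_1,\dots,\alpha_{t-1}$. The lease, the price and the recommended energies in slot $t$ may also depend on $\alpha_t$.

Users take the price process as given and maximize expected total rate minus payments. We require that the recommendations be best responses and that all demand be served. Thus ties are resolved in the leader's favor. This convention matters, because users with linear payoffs are often indifferent between slots.

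Let $R_T(\beta)$ be the supremum, over plans, of the expected profit per slot.

## 3 Backward Induction of the Multi-Slot Game

### 3.1 Bandwidth and Energy in Stage IV

Put $p=f'$, which is strictly decreasing. At price $\pi=p(y)$, a user spending energy $q$ buys bandwidth $qy$. Its payoff is $q\lambda(y)$, where

$$\lambda(y)=f(y)-yf'(y)>0 .$$

Given prices $p(y_t)$, user $i$ therefore maximizes $\mathbb E\sum_t\lambda(y_t)q_{i,t}$, and it ends with $z_{i,T}=0$. The users' problems are scaled copies of one problem, with constraints

$$q_t\ge0,\qquad z_t=z_{t-1}+1-q_t\in[0,\beta],\qquad z_0=0. \tag{1}$$

The totals satisfy (1), and any solution of (1) can be split as $q_{i,t}=g_iq_t$.

### 3.2 Pricing and Leasing in Stages III and II

Revenue per unit of energy is $D(y)=yp(y)$. For the two rate functions, respectively,

$$D''(y)=-\frac1y,\qquad D''(y)=-\frac{1-y}{y(1+y)^3}.$$

In each case $D'$ decreases from $+\infty$ to $0$ on an interval $(0,\bar y]$ with $\bar y<1$, and is negative afterwards. Define $y_l<y_0<\bar y$ and $R^*$ by

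$$D'(y_l)=C_l,\qquad D'(y_0)=c,\qquad R^*=D(y_0)-cy_0 .$$

Thus $R^*$ is the profit per slot when the yield always equals $\mu$. At high SNR, $R^*=y_0=e^{-2-c}$ and $y_l=e^{-2-C_l}$.

Given sensed supply $S$ and energy $q$, revenue minus leasing cost is at most

$$V(S,q)=\max_{y>0}\{qD(y)-C_l(qy-S)^+\}. \tag{2}$$

A maximizer is $S/q$ clipped to $[y_l,\bar y]$, where $0/0=0$ and $S/0=\infty$ for $S>0$. This is the threshold policy of [1].

We measure supply in units of $y_0$, writing $b_t=B_{s,t}/y_0$ and $s_t=b_t\alpha_t$. The *loss* in a slot is

$$L(s,q)=qR^*+cy_0s-V(y_0s,q).$$

It is positively homogeneous of degree one. The function $\psi(v)=L(v,1)$ satisfies $\psi(1)=0$ and

$$\psi'(v)=y_0\bigl(c-D'(y)\bigr),\qquad y=y_0v\text{ clipped to }[y_l,\bar y]. \tag{3}$$

So $\psi$ is convex, vanishes only at $1$, has $\psi''(1)>0$, and has slope $cy_0$ at infinity. Hence there are constants $k,k'>0$ with

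$$k\,\ell\le L\le k'\ell,\qquad \ell(s,q)=\frac{(s-q)^2}{s+q},\quad \ell(0,0)=0. \tag{4}$$

Consider any sensing process and any schedule (1) with $z_T=0$. Choose $t$ uniformly from $\{1,\dots,T\}$, independently of the yields. Write $z=z_{t-1}$ and $z'=z_t$, and drop the other time indices. Since $z_0=z_T$,

$$z'=x-q\ \text{ has the same law as }\ z=x-1,\qquad \alpha\ \text{ is independent of }(z,b). \tag{5}$$

We call this tuple a *typical slot*. It has $\mathbb Eq=1$ and $C_s\mathbb EB_s=cy_0\mathbb Es$. Every plan therefore satisfies

$$R^*-\text{expected profit per slot}\ \ge\ \mathbb EL(s,q)\ \ge\ k\delta,\qquad \delta:=\mathbb E\ell(s,q). \tag{6}$$

### 3.3 Sensing in Stage I

The bound (6) ignores the users' incentives. To construct plans that respect them, set

$$m=p(y_0)-c=-y_0p'(y_0)>0,\qquad \tilde D(y)=f(y)-my,\qquad \tilde C_l=\tilde D'(y_l).$$

The function $\tilde D$ is strictly concave, has $\tilde D'(y_0)=c$, and peaks at some $\tilde y>y_0$. Define $\tilde R^*,\tilde V,\tilde L,\tilde\psi$ as above, using $\tilde D,\tilde C_l,\tilde y$ in place of $D,C_l,\bar y$. The thresholds $y_l$ and $y_0$ are unchanged, and the analogues of (3) and (4) hold.

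The *auxiliary problem* is to choose sensing amounts and a schedule (1) to maximize

$$\mathbb E\sum_{t=1}^T\bigl[\tilde V(B_{s,t}\alpha_t,q_t)-C_sB_{s,t}\bigr]. \tag{7}$$

**Lemma 1.** *Problem (7) has an optimal solution. It has $z_T=0$ and minimizes $\mathbb E\tilde L(s,q)$ among controls with $z_T=0$. Let $y_t$ be $B_{s,t}\alpha_t/q_t$ clipped to $[y_l,\tilde y]$. Then the prices $p(y_t)$, leases $(q_ty_t-B_{s,t}\alpha_t)^+$ and recommendations $g_iq_t$ form a plan.*

At high SNR we have $m=1$ and $\tilde V=V$, so (7) is the operator's own objective. This gives the first result.

**Theorem 1.** *For the high-SNR rate, any yield law and any $T$, the plan of Lemma 1 is optimal. Its profit is what the operator would earn if it controlled the users' energy. Moreover:*

1. *$R_T(\beta)$ is nondecreasing in $\beta$.*
2. *User $i$'s expected payoff per slot is $g_iR_T(\beta)$.*
3. *The plan can be chosen so that the operator never gains by replacing it at the start of a later slot.*

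Appendix A proves Lemma 1 and Theorem 1.

## 4 The Cost of Uncertainty and Numerical Results

Define the long-run *cost of uncertainty* by

$$\Delta(\beta)=\limsup_{T\to\infty}\bigl(R^*-R_T(\beta)\bigr).$$

It is nonnegative by (6). The theorems in this section and the next hold for both rate functions.

### 4.1 A Constant-Price Plan

Suppose the operator senses just enough that a perfect yield would use all available energy at the target SNR $1/y_0$. Energy not used on sensed bandwidth is stored as far as possible. This *proportional rule* is

$$b_t=x_t,\qquad z_t=\min\{\beta,(1-\alpha_t)x_t\}\quad(t<T),\qquad z_T=0. \tag{8}$$

Without the cap $\beta$, the stock would converge in law to the perpetuity

$$Z=\sum_{n\ge1}\prod_{i=1}^n(1-\alpha_i),$$

which has mean $(1-\mu)/\mu$. Put

$$J(u)=\mathbb E(Z-u)^+ .$$

The uncapped recursion dominates (8), and its value at time $t$ has the law of the $t$-th partial sum of $Z$. Under (8), therefore,

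$$\mathbb E\bigl((1-\alpha_t)x_t-\beta\bigr)^+\le J(\beta). \tag{9}$$

**Theorem 2.** *For every yield law,*

$$\Delta(\beta)\le(C_l-c)\,y_0\,J(\beta), \tag{10}$$

*and plans with the constant price $p(y_0)$ achieve this guarantee. Furthermore, $\Delta(\beta)=0$ if and only if $(1+\beta)\underline\alpha\ge1$.*

*Proof.* Use (8), post $p(y_0)$, and lease $y_0(q_t-s_t)\ge0$. At a constant price, every schedule that ends with empty batteries is a best response. The expected profit per slot is $R^*-(C_l-c)y_0\mathbb E(q-s)$.

For $t<T$ we have $q_t-s_t=((1-\alpha_t)x_t-\beta)^+$, while $q_T\le1+\beta$. So (9) gives (10).

The essential supremum of $Z$ is $\sum_{n\ge1}(1-\underline\alpha)^n$. Hence $J(\beta)=0$ exactly when $(1+\beta)\underline\alpha\ge1$. Appendix B shows that $J(\beta)>0$ implies $\Delta(\beta)>0$. ∎

### 4.2 The Optimal Cost

Call the yield law *regular* if there are $a\ge1$ and $\nu\ge0$ such that, for $0<h\le1$,

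$$F(2h)\le aF(h),\qquad \mathbb P(\alpha\ge1-h)\ge h^\nu/a. \tag{11}$$

All beta laws are regular, including the uniform law. So are on/off yields.

**Theorem 3.** *Let the yield law be regular.*

1. *There is $k_0>0$, independent of $\beta$ and $T$, such that $R^*-R_T(\beta)\ge k_0J(\beta)$. Hence $\Delta(\beta)$ is within constant factors of $J(\beta)$ for all $\beta\ge0$.*

2. *Suppose also that, for some $\theta>0$, $F(vh)/F(h)\to v^\theta$ as $h\downarrow0$ for every $v\in(0,1]$. Then, as $\beta\to\infty$,*

$$\Delta(\beta)\sim K_\theta J(\beta),\qquad K_\theta=y_0^{-\theta}\int_{y_l}^{y_0}y^{\theta+1}\,|D''(y)|\,dy .$$

The proof is in Appendix C.

Dickman's function is the continuous function with $\rho=1$ on $[0,1]$ and $u\rho'(u)=-\rho(u-1)$ for $u>1$. We use two known facts about it.

- For uniform yields, $Z$ has density $e^{-\gamma}\rho$, where $\gamma$ is Euler's constant [13].
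- As $u\to\infty$, $-\rho'(u)/\rho(u)\sim\ln u$ [14, Ch. III.5].

**Corollary 1.** *If $\alpha$ is uniform on $[0,1]$ and $2C_s<C_l$, then as $\beta\to\infty$,*

$$\Delta(\beta)\sim K_1e^{-\gamma}\frac{\rho(\beta)}{\ln^2\beta}=\beta^{-(1+o(1))\beta}.$$

*At high SNR this reads*

$$\frac{\Delta(\beta)}{R^*}\sim\frac{1-e^{-2(C_l-2C_s)}}{2e^{\gamma}}\cdot\frac{\rho(\beta)}{\ln^2\beta}.$$

*Proof.* Here $\theta=1$ and $J''=e^{-\gamma}\rho$. The second fact gives $(\rho/\ln u)'\sim-\rho$ and $(\rho/\ln^2u)'\sim-\rho/\ln u$. Two applications of l'Hôpital's rule give $J(u)\sim e^{-\gamma}\rho(u)/\ln^2u$. Integrating the second fact gives $\ln\rho(u)\sim-u\ln u$. At high SNR, $K_1=(y_0^2-y_l^2)/(2y_0)$. ∎

### 4.3 Numerical Results

The bound (10) is already strong for small batteries. Take uniform yields and the high-SNR rate, with $C_l=2$ and $C_s=0.5$. Then (10) says $\Delta(\beta)/R^*\le J(\beta)$.

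For positive integers $n$, the identity $u\rho(u)=\int_{u-1}^u\rho$ gives

$$\mathbb P(Z>n)=1-e^{-\gamma}\sum_{i=1}^n i\rho(i),\qquad 2J(n)=J(n-1)-n\,\mathbb P(Z>n),$$

with $J(0)=1$. This yields the following values. The entry for $\beta=0$ is computed from the solution in [1].

| $\beta$ | 0 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $\Delta(\beta)/R^*$ | $\approx15.5\%$ | $\le4.7\%$ | $\le0.51\%$ | $\le0.040\%$ | $\le0.0024\%$ |

**Observation 1.** *In this example, three slots of storage and a constant price remove more than 96% of the cost of uncertainty.*

## 5 The Impact of Adaptive Sensing

Because the rate is homogeneous, the operator can drain the batteries by sensing more, without changing the SNR. Storage alone does not give the rapid decay above. The next bound is an analogue of the Berry–Gallager converse [6].

**Theorem 4.** *For every yield law there is $k_1>0$ such that any plan with the same deterministic sensing amount in all slots earns at most $R^*-k_1(1+\beta)^{-2}$ per slot.*

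*Proof.* In a typical slot let $\xi=\mathbb E|s-q|$. Since $b$ is constant, $s$ is independent of $z$. From $\mathbb E(z')^2=\mathbb Ez^2$ and $\mathbb Eq=1$ we get

$$\mathbb E(1-q)^2=2\operatorname{Cov}(z,q)=2\operatorname{Cov}(z,q-s)\le2\beta\xi .$$

Since $\alpha$ is nonconstant, $\sigma=\inf_{b\ge0}\mathbb E|1-b\alpha|$ lies in $(0,1]$. The triangle inequality gives $\sigma\le\sqrt{2\beta\xi}+\xi$, so $\xi\ge\sigma^2/(8(1+\beta))$.

By the Cauchy–Schwarz inequality, $\xi^2\le\delta\,\mathbb E(s+q)\le\delta(2+\xi)$. Hence $\delta\ge\sigma^4/(192(1+\beta)^2)$, and (6) completes the proof. ∎

**Observation 2.** *With uniform yields, fixing the price multiplies the optimal loss by at most a constant. Fixing the sensing amount raises it from $\beta^{-(1+o(1))\beta}$ to at least order $\beta^{-2}$.*

## 6 Conclusions and Future Work

Linear payoffs make users eager to wait for low prices. They also make users willing, at a constant price, to transmit whenever spectrum is found. An operator that senses in proportion to the users' available energy can use this flexibility to absorb supply risk. For regular yield laws, no plan improves on the resulting loss by more than a constant factor.

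Several cases are not covered here.

- *Correlated yields.* Long runs of primary activity make full batteries more likely.
- *Other device limits.* We assume equal relative battery sizes, lossless storage and no peak-power cap.
- *Commitment under the Shannon rate.* We prove time consistency only at high SNR.

## Appendix A: Proofs of Lemma 1 and Theorem 1

**Lemma 1.** Problem (7) is a finite-horizon dynamic program with state $z\in[0,\beta]$ and continuous rewards. Since $0\le\tilde V\le(1+\beta)\tilde D(\tilde y)$ and $C_s>0$, sensing can be restricted to a compact interval. Backward induction gives an optimal measurable policy.

Fix $S\ge0$. Checking the three ranges of the clipping shows that $q\mapsto\tilde V(S,q)$ is continuously differentiable on $[0,\infty)$, with

$$\partial_q\tilde V=\tilde D(y)-y\tilde D'(y)=\lambda(y),\qquad y=S/q\text{ clipped to }[y_l,\tilde y].$$

This derivative is positive and bounded. Positivity forces $z_T=0$. Among controls with $z_T=0$, the objective (7) equals $T(\tilde R^*-\mathbb E\tilde L)$.

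Now hold the optimal sensing amounts fixed as functions of the yield history. If $q'$ is another adapted solution of (1), so is $q+\varepsilon(q'-q)$ for $\varepsilon\in[0,1]$. Optimality and dominated convergence give

$$\mathbb E\sum_t\lambda(y_t)(q'_t-q_t)\le0 .$$

By Section 3.1, this says that $g_iq$ is a best response to the prices $p(y_t)$. The stated leases cover the demand $q_ty_t$. ∎

**Theorem 1.** At high SNR, (2) shows that no plan earns more than the value of (7), even if the operator dictates the energies. The plan of Lemma 1 earns that value. Increasing $\beta$ enlarges the feasible set of (7), which proves part 1.

For part 2, multiply all sensing amounts by $r$ and keep the energies fixed. Since $V(rS,q)=rV(S,q/r)$, optimality at $r=1$ gives

$$\mathbb E\sum_t\bigl[V(B_{s,t}\alpha_t,q_t)-q_t\lambda(y_t)-C_sB_{s,t}\bigr]=0 .$$

So the users' total expected payoff equals the expected profit, and user $i$ receives the share $g_i$.

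For part 3, take the dynamic programming policy. Its continuation solves (7) from the current stock, of which user $i$ holds the share $g_i$. The bound (2) and the proof of Lemma 1 apply from any such initial stock. ∎

## Appendix B: A One-Slot Inequality and the Converse in Theorem 2

Write $M=1-\alpha$. For a function $\varphi$ on $\mathbb R$ and $u\ge0$, define

$$\mathcal A\varphi(u)=\mathbb E\bigl[M\varphi(u/M-1);\,M>0\bigr].$$

This operator is positive, and $\mathcal A1=1-\mu$. Since $Z$ has the law of $M(1+Z)$ with independent factors, $\mathcal AJ=J$ on $[0,\infty)$.

For a typical slot put $j(u)=\mathbb E(z-u)^+$. Then $j(\beta)=0$. By (5), for $u\ge0$,

$$j(u)=\mathbb E(x-u-q)^+,\qquad \mathcal Aj(u)=\mathbb E(x-u-x\alpha)^+. \tag{12}$$

The difference $J-j$ is bounded, and it is constant on $(-\infty,0]$.

For $0<\varepsilon\le1$ define

$$\omega(\varepsilon)=\frac{\varepsilon^2}{10}\,\mathbb P(\alpha\ge1-\varepsilon/4)>0 .$$

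**Lemma 2.** *For every yield law, every typical slot and $0<\varepsilon\le1$,*

$$\mathbb E[\ell\mid z,b]\ge\omega(\varepsilon)x\quad\text{on }\{b>(1+\varepsilon)x\}. \tag{13}$$

*Moreover, for $u\ge0$,*

$$j(u)\ge\mathcal Aj(u)-3\varepsilon\,\mathbb E[x\alpha;\ x\alpha\le x-u]-\delta/\omega(\varepsilon). \tag{14}$$

*Proof.* If $b>(1+\varepsilon)x$ and $\alpha\ge1-\varepsilon/4$, then $s\ge(1+\varepsilon/2)x$ and $q\le x$. On the region $s\ge q$, the function $\ell$ increases in $s$ and decreases in $q$. So $\ell\ge\varepsilon^2x/10$, which proves (13).

For (14), condition on $(z,b)$ and put $d=x-u$. By (12), it suffices to prove that, conditionally,

$$\mathbb E(d-q)^+\ge\mathbb E(d-x\alpha)^+-3\varepsilon\,\mathbb E[x\alpha;\,x\alpha\le d]-\mathbb E\ell/\omega(\varepsilon).$$

If $b>(1+\varepsilon)x$, the right side is nonpositive by (13), because $d\le x$.

Suppose $b\le(1+\varepsilon)x$. Whenever $q>(1+\varepsilon)s$, we have $\ell\ge(q-s)\varepsilon/(2+\varepsilon)$. So in all cases

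$$q\le(1+\varepsilon)s+3\ell/\varepsilon\le(1+3\varepsilon)x\alpha+3\ell/\varepsilon .$$

It follows that

$$(d-q)^+\ge(d-x\alpha)^+-3\varepsilon x\alpha\,\mathbf 1\{x\alpha\le d\}-3\ell/\varepsilon .$$

Take expectations and use $3/\varepsilon\le1/\omega(\varepsilon)$. ∎

To finish Theorem 2, let $N=\sup_{u\in\mathbb R}(J-j)^+(u)$. Subtracting (14) from $J=\mathcal AJ$ gives

$$N\le(1-\mu)N+3\varepsilon(1+\beta)+\delta/\omega(\varepsilon).$$

Since $N\ge J(\beta)$,

$$\delta\ge\omega(\varepsilon)\bigl(\mu J(\beta)-3\varepsilon(1+\beta)\bigr).$$

If $J(\beta)>0$, a small $\varepsilon$ makes this bound positive, independently of the plan and of $T$. Then (6) gives $\Delta(\beta)>0$. ∎

## Appendix C: Proof of Theorem 3

### C.1 A plan with small loss cannot thin the tail

Put $\tau=1/(\nu+3)$. Condition (11) implies $\underline\alpha=0$, so $J>0$ everywhere.

**Lemma 3.** *For a regular yield law there is a constant $C$, depending only on that law, such that every typical slot satisfies*

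$$j(u)\ge J(u)-C\delta^{\tau}J(u)^{1-\tau}\qquad(u\in\mathbb R). \tag{15}$$

*Proof.* For fixed $x$ and $d>0$, the first condition in (11) gives

$$\mathbb E[x\alpha;\,x\alpha\le d]\le dF(d/x)\le a\,dF\bigl(d/(2x)\bigr)\le2a\,\mathbb E(d-x\alpha)^+ .$$

So the expectation displayed in (14) is at most $2a\,\mathcal Aj(u)$. Apply (14) with $\varepsilon/(6a)$ in place of $\varepsilon$, and bound $\omega$ by the second condition in (11). For a constant $C_1$ we obtain

$$j(u)\ge(1-\varepsilon)\mathcal Aj(u)-C_1\varepsilon^{-\nu-2}\delta\qquad(u\ge0,\ 0<\varepsilon\le1).$$

Subtracting this from $J=\mathcal AJ$ gives, on $[0,\infty)$,

$$J-j\le\mathcal A\bigl[(J-j)^+\bigr]+\varepsilon J+C_1\varepsilon^{-\nu-2}\delta .$$

If $0<\delta\le J(u)$, choose $\varepsilon=(\delta/J(u))^\tau$. If $\delta=0$, let $\varepsilon\downarrow0$. If $\delta>J(u)$, use $J-j\le J\le\delta^\tau J^{1-\tau}$ instead. In every case,

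$$(J-j)^+\le\mathcal A\bigl[(J-j)^+\bigr]+(1+C_1)\delta^\tau J^{1-\tau}\quad\text{on }[0,\infty). \tag{16}$$

Let

$$W=\sup_{u\ge0}\frac{(J-j)^+(u)}{J(u)^{1-\tau}}\le J(0)^\tau<\infty .$$

The inequality $(J-j)^+\le WJ^{1-\tau}$ also holds for $u<0$, since there $J-j$ equals its value at $0$ and $J\ge J(0)$. Hölder's inequality gives

$$\mathcal A[J^{1-\tau}]\le(\mathcal A1)^\tau(\mathcal AJ)^{1-\tau}=(1-\mu)^\tau J^{1-\tau}.$$

So (16) yields $W\le(1-\mu)^\tau W+(1+C_1)\delta^\tau$. This proves (15) with $C=(1+C_1)/(1-(1-\mu)^\tau)$. ∎

Setting $u=\beta$ in (15) gives $\delta\ge C^{-1/\tau}J(\beta)$. With (6), this proves part 1 of Theorem 3.

### C.2 The sharp lower bound

Assume the hypothesis of part 2. Below, $o(1)$ refers to $\beta\to\infty$ and is uniform over horizons and controls. We first record two limits.

For a continuous function $\phi$ on $[0,1]$, define the linear functional

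$$K(\phi)=\theta(\theta+1)\int_0^1\phi(v)v^{\theta-1}\,dv .$$

Given $\alpha\le h$, the law of $\alpha/h$ converges weakly, as $h\downarrow0$, to the law with density $\theta v^{\theta-1}$. Hence, for fixed $\varepsilon\ge0$,

$$\lim_{h\downarrow0}\frac{\mathbb E\bigl[\phi((1+\varepsilon)\alpha/h);\ (1+\varepsilon)\alpha\le h\bigr]}{\mathbb E(1-\alpha/h)^+}=(1+\varepsilon)^{-\theta}K(\phi). \tag{17}$$

The second limit is

$$\mathcal A[J^{1-\tau}](\beta)=o\bigl(J(\beta)^{1-\tau}\bigr). \tag{18}$$

To prove it, note that $J(u)=\mathcal AJ(u)\le(1-\mu)J(u-1)$ for $u\ge0$. Fix $\eta>0$ and split the expectation defining $\mathcal A$ at $\alpha=\eta$. On $\{\alpha\le\eta\}$ use Hölder's inequality. On $\{\alpha>\eta\}$ use $\beta/M-1\ge\beta+\eta\beta-1$. For $\eta\beta\ge1$ this gives

$$\frac{\mathcal A[J^{1-\tau}](\beta)}{J(\beta)^{1-\tau}}\le F(\eta)^\tau+(1-\mu)^{(1-\tau)\lfloor\eta\beta-1\rfloor}.$$

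Since $\theta>0$, there is no atom at zero. Letting $\beta\to\infty$ and then $\eta\downarrow0$ proves (18).

**Lemma 4.** *Let $\Lambda(s,q)$ be continuous, positively homogeneous of degree one, and bounded below by a positive multiple of $\ell$. Suppose $\phi=\Lambda(\cdot,1)$ is nonincreasing on $[0,1]$ and $\phi(1)=0$. Then every typical slot satisfies*

$$\mathbb E\Lambda(s,q)\ge(K(\phi)-o(1))\,J(\beta).$$

*Proof.* Fix $\varepsilon\in(0,1]$. Condition on $(z,b)$, and suppose $d=x-\beta>0$. Then $d\le1$, $h:=d/x\le1/\beta$, and the storage limit forces $q\ge d$.

If $b\le(1+\varepsilon)x$, then on the event $(1+\varepsilon)\alpha\le h$,

$$\Lambda(s,q)=q\,\phi(s/q)\ge d\,\phi\bigl((1+\varepsilon)\alpha/h\bigr).$$

By (17), the conditional expectations satisfy

$$\mathbb E\Lambda\ge\bigl((1+\varepsilon)^{-\theta}K(\phi)-o(1)\bigr)\,\mathbb E(d-x\alpha)^+ .$$

If $b>(1+\varepsilon)x$, the same inequality holds for large $\beta$. Indeed, by (13) its left side is at least a constant times $\omega(\varepsilon)\beta$, while $(d-x\alpha)^+\le1$. For $d\le0$ the inequality is trivial.

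Now average over $(z,b)$ and use (12). Since $\varepsilon$ was arbitrary,

$$\mathbb E\Lambda\ge(K(\phi)-o(1))\,\mathcal Aj(\beta).$$

We may assume $\mathbb E\Lambda\le K(\phi)J(\beta)$, as otherwise there is nothing to prove. Then $\delta=O(J(\beta))$. By (15) and (18),

$$\mathcal Aj(\beta)\ge J(\beta)-C\delta^\tau\mathcal A[J^{1-\tau}](\beta)=(1-o(1))J(\beta).\qquad∎$$

Taking $\Lambda=L$ and using (6) gives $\Delta(\beta)\ge(K(\psi)-o(1))J(\beta)$. Since $\psi(1)=\psi'(1)=0$, two integrations by parts and (3) give

$$K(\psi)=\int_0^1v^{\theta+1}\psi''(v)\,dv=K_\theta .$$

### C.3 A matching plan

First evaluate the proportional rule (8) in the auxiliary problem. For $t<T$ put $d=x_t-\beta$, so that $q_t=\max\{x_t\alpha_t,d\}$. The auxiliary loss is $d\,\tilde\psi(x_t\alpha_t/d)$ if $x_t\alpha_t<d$, and zero otherwise. By (17) with $\varepsilon=0$ and by (9), its expectation is at most $(K(\tilde\psi)+o(1))J(\beta)$. The loss in the last slot is $O(1+\beta)$. The optimal solution of (7) therefore satisfies

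$$\mathbb E\tilde L\le(K(\tilde\psi)+o(1))J(\beta)+O\bigl((1+\beta)/T\bigr). \tag{19}$$

Lemma 1 turns this solution into a plan. Its true profit per slot is $R^*-\mathbb EL^\dagger$, where

$$L^\dagger(s,q)=qR^*+cy_0s-qD(y)+C_l(qy-y_0s)^+$$

and $y$ is $y_0s/q$ clipped to $[y_l,\tilde y]$.

The function $L^\dagger(\cdot,1)$ is continuous and grows at most linearly. It equals $\psi$ on $[0,\min\{\bar y,\tilde y\}/y_0]$, an interval with $1$ in its interior. So $L^\dagger$ is at most a constant multiple of $\ell$.

Choose a fixed $\eta>0$ so small that both of the following hold:

- $\Lambda=\tilde L-\eta L^\dagger$ is bounded below by a positive multiple of $\ell$.
- $|\tilde D''|\ge\eta|D''|$ on $[y_l,y_0]$.

By (3) and its analogue, the second condition makes $\Lambda(\cdot,1)=\tilde\psi-\eta\psi$ nonincreasing on $[0,1]$. Lemma 4 and the linearity of $K$ give

$$\mathbb E\tilde L-\eta\,\mathbb EL^\dagger\ge\bigl(K(\tilde\psi)-\eta K(\psi)-o(1)\bigr)J(\beta).$$

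Subtract this from (19), divide by $\eta$, and let $T\to\infty$. The result is $\Delta(\beta)\le(K_\theta+o(1))J(\beta)$, which completes the proof of Theorem 3. ∎
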